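# Exact Structure Discovery in Bayesian Networks with Less Space and No Indegree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network on $n$ nodes can be found in time and space $2^n n^{O(1)}$. Parviainen and Koivisto reduced the space to $2^n(3/4)^p$, for $p\le n/2$, at the price of time $2^n(3/2)^p$ if the indegrees are at most $0.238n$, and time $2^{n+p}$ in general. Recent work on permutation problems has lowered the time–space product to $O(3.1819^n)$, but it assumes that best parent sets are cheap to find. We give a deterministic scheme that needs no such assumption. For any fixed rational ratio $0<p/n\le 1/2$, it runs in time $O(2^n(5/4)^p)$ and space $O(2^n(2/3)^p)$ with no restriction on the parent sets. This yields the product $O(3.65^n)$, to our knowledge the first with a base below 4 for the unrestricted problem. For indegrees up to $0.238n$ the product is $O(3.22^n)$. We also show that, for small $\varepsilon$, saving a factor $2^{\varepsilon n}$ in space costs at most a factor $2^{3\varepsilon^2 n}$ in time, again for arbitrary indegrees.

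## 1 INTRODUCTION

Score-based structure discovery asks for a directed acyclic graph that maximizes a sum of local scores. Dynamic programming over node subsets solves the problem exactly in time and space $2^n n^{O(1)}$ (Ott and Miyano, 2003; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Memory runs out well before the running time becomes unacceptable, so it is natural to ask how much time a given saving in space must cost.

The known answers share one idea. The linear orders of the nodes are covered by $P$ families of node subsets, each of size at most $S$, and dynamic programming is run within one family at a time. Parviainen and Koivisto (2009) obtained the families by orienting $p$ node pairs, so that $P=2^p$ and $S=2^n(3/4)^p$. Their main result (Theorem 15) concerns nodes that each have a downward closed family of at most $F$ possible parent sets. Up to polynomial factors, it gives

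$$\text{time } P\,(S+F)\quad\text{in space } S. \tag{1}$$

The term $F$ is harmless for indegrees up to $0.238n$, while unrestricted parent sets lead to time $2^{n+p}$. The same authors later extended (1) to general partial orders (Parviainen and Koivisto, 2013).

Much better covers have since been found for permutation problems, such as the Travelling Salesman problem. The base of the time–space product was lowered from 4 to 3.93 by Koivisto and Parviainen (2010), to 3.572 by Dallant and Kozma (2026), and to 3.1861 by Ameli et al. (2026). Andoni et al. (2026) reached 3.1819 and showed that the covering approach cannot reach 3.1818. These results apply to structure discovery when $F$ is subexponential. With linear indegree, however, finding the best parents of a single node among its predecessors is itself an exponential task.

The obvious remedy is to prove (1) for the new covers. We do so in Section 3, and thereby extend the base 3.1819 to indegrees up to $0.11n$. But this remedy has a limit. Every node subset is a prefix of some order, so $PS\ge 2^n$, and the product in (1) is at least $2^nF$. Whatever the cover, the base is then at least 3.46 for indegree $0.238n$, and at least 4 for unrestricted indegree.

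Our main contribution (Sections 4 and 5) passes this limit; see Table 1. We arrange the families as the leaves of a tree and read the local scores at inner nodes of the tree, so that many families share one reading. There is not enough memory to keep the best parent sets for all these families. We keep a smaller table instead, indexed by sets that lie between a parent set and a prefix.

Table 1: Bases of the exponential bounds at $p=n/2$.

| Indegree | Pairwise scheme: time, space | Lower limit on the product in (1) | This paper: time, space | Product |
|---|---|---|---|---|
| $\le 0.238n$ | 2.450, 1.733 | 3.46 | 2.191, 1.4692 | 3.22 |
| unrestricted | 2.829, 1.733 | 4 | 2.235, 1.633 | 3.65 |

The scheme also changes the shape of the tradeoff. Without an indegree bound, (1) pays a factor of about $2^{\varepsilon n}$ or more in time to save a factor $2^{\varepsilon n}$ in space. We pay $2^{O(\varepsilon^2)n}$, and we show that the quadratic order is the best possible for covers. Section 6 discusses parallelization, and Section 7 verifies the constants.

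The results are asymptotic, and we have not implemented the scheme. For polynomially many parent sets we do not improve on the product of Andoni et al.

## 2 PRELIMINARIES

This section fixes the problem, a restricted form of the standard algorithm, and some conventions and tools.

### 2.1 The Structure Discovery Problem

Let $N$ be a set of $n$ nodes. For $v\in N$ and $Z\subseteq N$ we are given a local score $f_v(Z)\in\mathbb R\cup\{-\infty\}$, which is $-\infty$ if $v\in Z$. The task is to find a directed acyclic graph (DAG) $A$ on $N$ that maximizes $\sum_v f_v(A_v)$, where $A_v$ is the parent set of $v$. We say that the *indegree is at most $\alpha n$* if $f_v(Z)=-\infty$ whenever $|Z|>\alpha n$. The case $\alpha=1$ is the unrestricted problem. We do not assume downward closure.

### 2.2 Restricted Dynamic Programming

Let $\hat f_v(Y)\doteq\max_{Z\subseteq Y}f_v(Z)$. The optimal score is $g(N)$, where $g(\emptyset)\doteq0$ and

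$$g(Y)\doteq\max_{v\in Y}\big\{g(Y\setminus\{v\})+\hat f_v(Y\setminus\{v\})\big\}. \tag{2}$$

A family $\mathcal N\subseteq 2^N$ *supports* a linear order if it contains all $n+1$ prefixes of the order. Given an order, we write $Y_v$ for the set of nodes that precede $v$.

**Lemma 1** *Evaluate (2) on $\mathcal N$ only, treating other entries as $-\infty$ and replacing $\hat f_v$ by tabulated values $\tilde f_v\le\hat f_v$. This takes time and space $|\mathcal N|n^{O(1)}$, and the result is at most the optimal score. It equals the optimal score if $\mathcal N$ supports a topological order of an optimal DAG $A$ and $\tilde f_v(Y_v)\ge f_v(A_v)$ for all $v$.*

**Proof:** By induction, the result is the maximum of $\sum_v\tilde f_v(Y_v)$ over the supported orders. For any order, $\sum_v\hat f_v(Y_v)$ is the score of a DAG. Both claims about the result follow, and each entry takes polynomial time. □

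### 2.3 Limited Space: Conventions and Tools

We use the implicit input model of Parviainen and Koivisto (2009): a local score is computed on demand in polynomial time and space. We describe how to find the optimal score. To find an optimal DAG, store with each table entry a parent set or partial DAG that attains it.

We assume that $n=m^2$, where $m$ is large and divisible by any constant we need. This is arranged by adding $O(\sqrt n)$ nodes that can neither have parents nor be parents, which changes our bounds by a factor $2^{o(n)}$. The nodes will be partitioned into $m$ *groups* $G_1,\dots,G_m$ of size $m$. Note that $2^{O(m\log m)}=2^{o(n)}$.

Logarithms are binary, $h$ is the binary entropy function, and $[m]\doteq\{1,\dots,m\}$. For $a,a'\ge0$ let

$$b(a,a')\doteq(a+a')\log(a+a')-a\log a-a'\log a',$$

with $0\log0=0$. Thus $b(a,a')=(a+a')\,h\big(a/(a+a')\big)$. The function $b$ is continuous, concave, homogeneous of degree one, nondecreasing in each argument, and at most $a+a'$.

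We need two standard tools. The first is Hoeffding's (1963) inequality: a sum of at most $m$ independent indicator variables deviates from its mean by more than $m^{2/3}$ with probability at most $2\exp(-2m^{1/3})$. The same holds for sampling without replacement. The second is greedy covering (Lovász, 1975).

**Lemma 2** *Suppose that a random object from a finite list covers each element of a finite nonempty set $\Omega$ with probability at least $q$. Then the greedy algorithm covers $\Omega$ with at most $1+q^{-1}\ln|\Omega|$ objects.*

**Proof:** By averaging, each step covers at least a fraction $q$ of the remaining elements. After $i$ steps at most $|\Omega|e^{-qi}$ remain. □

## 3 PRODUCT FAMILIES: AN ADDITIVE SCHEME

Given nonempty *factors* $\mathcal X_i\subseteq 2^{G_i}$, their *product family* consists of all sets $X_1\cup\dots\cup X_m$ with $X_i\in\mathcal X_i$. We represent a product family by listing its factors.

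The next lemma is a depth-first form of Yates's (1937) algorithm. Related space-saving transforms appear in Björklund et al. (2011).

**Lemma 3** *Let $\mathcal X$ and $\mathcal Y$ be product families, and let $\varphi$ be a function on $\mathcal X$ that can be evaluated in polynomial time. The values*

$$\max\{\varphi(X):X\in\mathcal X,\ X\subseteq Y\},\qquad Y\in\mathcal Y,$$

*can be computed in time $(|\mathcal X|+|\mathcal Y|)2^mn^{O(1)}$ and working space $|\mathcal Y|n^{O(1)}$.*

**Proof:** Put $a_i=|\mathcal X_i|$ and $a_i'=|\mathcal Y_i|$. Number the groups so that those with $a'_i\le a_i$ come first.

A call at level $j$ receives $X_{j+1},\dots,X_m$. It returns a table indexed by $\mathcal Y_1\times\dots\times\mathcal Y_j$. The entry at $(Y_1,\dots,Y_j)$ is the maximum of $\varphi(X_1\cup\dots\cup X_m)$ over all $X_i\in\mathcal X_i$ with $X_i\subseteq Y_i$, for $i\le j$. At level 0 this is one evaluation of $\varphi$. At level $j\ge1$, we start from a table of values $-\infty$ and go through the sets $X_j\in\mathcal X_j$. For each, we call level $j-1$ and use its table to update the entries with $Y_j\supseteq X_j$. Level $m$ gives the answer.

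Only one table per level is held at a time, and each has at most $|\mathcal Y|$ entries. Let $q_j=a_1'\cdots a_j'\,a_{j+1}\cdots a_m$. There are $q_0$ evaluations of $\varphi$, and level $j$ makes at most $a_jq_j\le2^mq_j$ updates in total. By the numbering of the groups, the sequence $q_j$ is first nonincreasing and then increasing. Hence $q_j\le\max\{q_0,q_m\}=\max\{|\mathcal X|,|\mathcal Y|\}$. □

Combining the lemma with the groupwise covers of Ameli et al. (2026) and Dallant and Kozma (2026) gives a bound of the form (1) for every set system.

**Theorem 4** *Fix a family of $S_0^{n_0}$ subsets of $[n_0]$ that supports a fraction $P_0^{-n_0}>0$ of the linear orders on $[n_0]$. If the indegree is at most $\alpha n$, with $\alpha\le1/2$, then an optimal DAG can be found in time $P_0^n\big(S_0^n+2^{h(\alpha)n}\big)2^{o(n)}$ and space $S_0^n2^{o(n)}$.*

**Proof:** Split a group into $m/n_0$ parts and take the product of copies of the family on the parts. This product has $S_0^m$ members. It supports a fraction $P_0^{-m}$ of the orders on the group, because a random order induces independent orders on the parts. By Lemma 2, we can find $P_0^mm^{O(1)}$ relabelings of it that together support all orders on the group, in time $2^{O(m\log m)}$.

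Choose one relabeling per group, in all $P_0^n2^{o(n)}$ ways. Each choice gives a product family $\mathcal N$ of size $S_0^n$, and every order on $N$ is supported by one of them.

The at most $2^{h(\alpha)n}$ sets of size at most $\alpha n$ split into at most $(m+1)^m$ product families, according to the sizes of their intersections with the groups. Applying Lemma 3 to each of these gives $\hat f_v$ on $\mathcal N$. Lemma 1 completes the proof. □

Andoni et al. (2026, Theorem 1.2 and Section 4) show that for some $\sigma\ge1/2$ there is such a family with $S_0\le2^\sigma$ and $4^\sigma P_0<3.1819$. Since $h(0.11)<1/2$, we obtain the following.

**Corollary 5** *If the indegree is at most $0.11n$, an optimal DAG can be found with time–space product $O(3.1819^n)$.*

## 4 COLORINGS: A TREE OF FAMILIES

To go beyond (1) we need a cover that is revealed gradually and that constrains parent sets as well as prefixes. We get it by coloring one group at a time, with colors that are correlated with position in the order. The correlation is specified by a matrix, which is a finite form of the entropy witnesses of Andoni et al. (2026, Proposition 3.2).

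**Definition 1** *A* profile *is a $k\times r$ matrix $\mu$ of positive rationals with sum 1. Its rows are called* segments *and its columns* colors. *We write*

$$\ell_j\doteq\sum_u\mu_{ju},\qquad w_u\doteq\sum_j\mu_{ju},\qquad I\doteq\sum_{j,u}\mu_{ju}\log\frac{\mu_{ju}}{\ell_jw_u}.$$

*For $x\in[0,1]^k$ we write $x[u]\doteq\sum_jx_j\mu_{ju}$ and $\|x\|\doteq\sum_jx_j\ell_j$.*

Fix a profile, and assume that all $\mu_{ju}m$ are integers. Constants may depend on the profile.

Given a linear order on $N$, cut it into consecutive parts $N_1,\dots,N_k$ with $|N_j|=\ell_jn$. The *type* of a set $X\subseteq N$ is the vector $x$ with $x_j=|X\cap N_j|/|N_j|$. Then $\|x\|=|X|/n$. There are at most $(n+1)^k$ possible types, and their list does not depend on the order. The type of a prefix is a *prefix vector*, that is, a vector $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. If $\theta$ is in position $j$, we say that the vector *ends in segment $j$*.

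A *pattern* is a map $[m]\to[k]$ that takes each value $j$ exactly $\ell_jm$ times. A *coloring* is a map $[m]\to[r]$ that takes each value $u$ exactly $w_um$ times. A coloring *fits* a pattern if each pair of values $(j,u)$ occurs at exactly $\mu_{ju}m$ positions.

**Lemma 6** *In time $2^{O(m)}$ one can construct a list $\mathcal C$ of at most $2^{Im}m^{O(1)}$ colorings that contains a fitting coloring for every pattern.*

**Proof:** A uniformly random coloring fits a given pattern with probability

$$\prod_j\binom{\ell_jm}{\mu_{j1}m,\dots,\mu_{jr}m}\Big/\binom{m}{w_1m,\dots,w_rm}\ \ge\ 2^{-Im}m^{-O(1)},$$

by Stirling's formula. Apply Lemma 2 to the at most $k^m$ patterns. □

Write the nodes in a fixed $m\times m$ array. A *layout* is obtained by shifting each row cyclically and then permuting the rows. There are $m^mm!=2^{o(n)}$ layouts. The groups $G_i$ are the columns of the layout, and each group is identified with $[m]$ through the row numbers. When $G_i$ has been given a coloring $c_i\in\mathcal C$, we denote its nodes of color $u$ by $G_{iu}$.

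**Definition 2** *Fix a layout and colorings $c_1,\dots,c_d$, where $0\le d\le m$. For a type $x$, let $\mathcal M_d(x)$ consist of the sets $X\subseteq N$ such that*

$$\big|\,|X\cap G_{iu}|-m\,x[u]\,\big|\le m^{3/4}\quad\text{for all } i\le d \text{ and } u\in[r],$$

$$\big|\,|X\cap G_i|-m\|x\|\,\big|\le r\,m^{3/4}\quad\text{for all } i>d.$$

Each $\mathcal M_d(x)$ is a product family whose factors can be listed in time $2^{O(m)}$. Since $\sum_ux[u]=\|x\|$, coloring one more group can only shrink the family: $\mathcal M_{d+1}(x)\subseteq\mathcal M_d(x)$. The next lemma is the coverage property.

**Lemma 7** *Let $A$ be a DAG with a given topological order. There are a layout and colorings $c_1,\dots,c_m\in\mathcal C$ such that every set $X$ that is a prefix of the order or a parent set in $A$ belongs to $\mathcal M_m(x)$, where $x$ is the type of $X$.*

**Proof:** There are at most $2n+1$ such sets $X$, and $N$ is one of them.

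First choose the shifts independently and uniformly. A given column then receives one independent uniform node from each row. So $|X\cap N_j\cap G_i|$ is a sum of $m$ independent indicators, with mean $|X\cap N_j|/m=x_j\ell_jm$. By Hoeffding's inequality and a union bound, we can fix shifts for which all these counts are within $m^{2/3}$ of their means.

Cut $G_i$, in the given order, into consecutive pieces $Q_{i1},\dots,Q_{ik}$ with $|Q_{ij}|=\ell_jm$. The sets $G_i\cap N_j$ are also consecutive pieces of $G_i$, and by the case $X=N$ their sizes are within $m^{2/3}$ of $\ell_jm$. Hence $Q_{ij}$ and $G_i\cap N_j$ differ in at most $2km^{2/3}$ nodes, and

$$|X\cap Q_{ij}|=x_j\ell_jm+O(m^{2/3}).$$

Now permute the rows uniformly at random. The pieces of $G_i$ then define a pattern. Let $c_i$ be the first member of $\mathcal C$ that fits it. Fix $i$ and condition on this pattern, which also fixes $c_i$. The nodes of $Q_{ij}$ are placed uniformly on the positions where the pattern equals $j$. Thus $Q_{ij}\cap G_{iu}$ is a uniformly random subset of $Q_{ij}$ of size $\mu_{ju}m$. By Hoeffding's inequality,

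$$|X\cap Q_{ij}\cap G_{iu}|=x_j\mu_{ju}m+O(m^{2/3}),$$

except with probability $2\exp(-2m^{1/3})$. By a union bound, some permutation satisfies this for all $X,i,j,u$. Summing over $j$ gives $|X\cap G_{iu}|=m\,x[u]+O(m^{2/3})$. For large $m$ the error is below $m^{3/4}$. □

## 5 UNBOUNDED INDEGREE

We will enumerate $c_1,\dots,c_m$ depth first and run dynamic programming at the leaves. It remains to bring the score of a parent set $Z$ to the prefixes $Y\supseteq Z$ without reading it again at every leaf.

For this it suffices to store the score at one set $W$ with $Z\subseteq W\subseteq Y$. The larger the gap between $Z$ and $Y$, the fewer sets $W$ we need, and the closer to the root their table fits in memory. Such separating sets underlie the theorem of Bollobás (1965) and the separating collections of Fomin et al. (2016). Lemma 8 adapts that construction to our families.

For vectors $z\le y$ in $[0,1]^k$ and $0\le\lambda\le1$, define

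$$B_\lambda(z,y)\doteq(1-\lambda)\,b\big(\|z\|,1-\|y\|\big)+\lambda\sum_ub\big(z[u],\,w_u-y[u]\big).$$

This quantity lies in $[0,1]$ and is affine in $\lambda$. It is concave in $(z,y)$, nondecreasing in $z$, and nonincreasing in $y$.

**Lemma 8** *Given a layout, colorings $c_1,\dots,c_d$, and types $z\le y$, one can construct in time $2^{O(m)}$ the factors of a product family $\mathcal W_d(z,y)$ with the following properties.*

1. *Its size is at most $2^{B_{d/m}(z,y)n+o(n)}$, uniformly in $d$, $z$, and $y$.*
2. *If $Z\in\mathcal M_d(z)$, $Y\in\mathcal M_d(y)$, and $Z\subseteq Y$, then $Z\subseteq W\subseteq Y$ for some $W\in\mathcal W_d(z,y)$.*

*In particular, $|\mathcal M_d(x)|\le2^{B_{d/m}(x,x)n+o(n)}$ for every type $x$.*

**Proof:** Call the sets $G_{iu}$ with $i\le d$ and the sets $G_i$ with $i>d$ *cells*. Fix a cell $C$ and nonnegative integers $a,a'$ with $0<a+a'\le|C|$. Form a random subset of $C$ by taking each node with probability $a/(a+a')$. It contains a given $a$-set and avoids a given disjoint $a'$-set with probability $2^{-b(a,a')}$. There are at most $3^m$ such pairs of sets. Lemma 2 therefore yields $O(m)2^{b(a,a')}$ subsets of $C$ that separate all the pairs, in time $2^{O(m)}$.

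Take the union of these lists over the $O(m^2)$ values of $a=|Z\cap C|$ and $a'=|C\setminus Y|$ that Definition 2 allows. Add the empty set, which handles $a=a'=0$. Up to errors $O(m^{-1/4})$, the pair $(a/m,a'/m)$ equals $(z[u],w_u-y[u])$ if $C=G_{iu}$, and $(\|z\|,1-\|y\|)$ if $C=G_i$. Since $b$ is homogeneous and uniformly continuous on $[0,1]^2$, the logarithm of the length of the list is at most $m$ times the value of $b$ at that pair, plus $o(m)$.

Let $\mathcal W_d(z,y)$ consist of all unions of one listed set per cell. Multiplying over the at most $rm$ cells gives property 1. Property 2 holds cell by cell. Taking $Z=Y$ shows that $\mathcal M_d(x)\subseteq\mathcal W_d(x,x)$, which gives the last claim. □

At depth $\lambda m$ the tree has about $2^{\lambda In}$ nodes. At each of them, reading the parent sets of type $z$ costs about $2^{B_\lambda(z,z)n}$, and the resulting table has about $2^{B_\lambda(z,y)n}$ entries. This motivates the following conditions.

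**Definition 3** *A pair of rationals $(s,t)$ is* feasible for $\alpha$ *if some profile satisfies both of the following.*

(a) *$I+s\le t$, and $B_1(y,y)\le s$ for every prefix vector $y$.*

(b) *For every prefix vector $y$ and every $z$ with $0\le z\le y$ and $\|z\|\le\alpha$, there is a $\lambda\in[0,1]$ such that*

$$B_\lambda(z,y)\le s\qquad\text{and}\qquad\lambda I+B_\lambda(z,z)\le t. \tag{3}$$

Fix such a pair and profile. Call a pair of types $(z,y)$ *relevant* if it is as in (b). To each relevant pair we assign a depth $d(z,y)\in\{0,\dots,m\}$ such that $\lambda=d(z,y)/m$ satisfies (3) up to an additive $O(1/m)$. Such a depth exists, because the left-hand sides are affine in $\lambda$ with bounded slopes. It is found by evaluating all $m+1$ candidates to precision $1/m$.

**Algorithm 1**

For each layout, call Visit$(0)$. Output the largest score recorded.

Visit$(d)$, where $c_1,\dots,c_d$ have been chosen:

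1. For each node $v$ and each relevant pair with $d(z,y)=d$, compute by Lemma 3 the table
$$\varphi_{v,z,y}(W)\leftarrow\max\{f_v(Z):Z\in\mathcal M_d(z),\ Z\subseteq W\},\qquad W\in\mathcal W_d(z,y).$$
Keep these tables until the call returns.

2. If $d<m$, call Visit$(d+1)$ for each $c_{d+1}\in\mathcal C$.

3. If $d=m$:

   (a) Let $\mathcal N$ be the union of $\mathcal M_m(y)$ over all prefix types $y$. Set $\tilde f_v(Y)\leftarrow-\infty$ for all $v$ and all $Y\in\mathcal N$.

   (b) For each $v$ and each relevant pair $(z,y)$, compute by Lemma 3 the values
   $$\max\{\varphi_{v,z,y}(W):W\in\mathcal W_{d(z,y)}(z,y),\ W\subseteq Y\},\qquad Y\in\mathcal M_m(y).$$
   Raise $\tilde f_v(Y)$ to the computed value wherever that is larger.

   (c) Evaluate (2) on $\mathcal N$ as in Lemma 1, and record the result.

Every table used in step 3(b) belongs to a call on the current recursion stack, so it is available.

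**Lemma 9** *If the indegree is at most $\alpha n$, Algorithm 1 outputs the optimal score.*

**Proof:** Every finite value $\tilde f_v(Y)$ equals $f_v(Z)$ for some $Z\subseteq W\subseteq Y$. So $\tilde f_v\le\hat f_v$, and by Lemma 1 no recorded score exceeds the optimum.

We may assume that the optimum is finite. Take an optimal DAG $A$ with a topological order, and consider the layout and the leaf given by Lemma 7. There $\mathcal N$ supports the order. Fix $v$, and let $z$ and $y$ be the types of $A_v$ and $Y_v$. The pair $(z,y)$ is relevant, because $A_v\subseteq Y_v$ and $|A_v|\le\alpha n$. With $d=d(z,y)$ we have

$$A_v\in\mathcal M_m(z)\subseteq\mathcal M_d(z),\qquad Y_v\in\mathcal M_m(y)\subseteq\mathcal M_d(y).$$

By Lemma 8, some $W\in\mathcal W_d(z,y)$ satisfies $A_v\subseteq W\subseteq Y_v$. Hence $\tilde f_v(Y_v)\ge\varphi_{v,z,y}(W)\ge f_v(A_v)$. By Lemma 1, this leaf records the optimum. □

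We can now prove our main theorem.

**Theorem 10** *Let $(s,t)$ be feasible for $\alpha$. If the indegree is at most $\alpha n$, an optimal DAG can be found deterministically in time $2^{tn+o(n)}$ and space $2^{sn+o(n)}$.*

**Proof:** By Lemma 9 it remains to bound the cost of Algorithm 1. There are $2^{o(n)}$ layouts and polynomially many triples $(v,z,y)$. By Lemma 6, the number of calls at depth $d$ in one layout is $|\mathcal C|^d\le2^{(d/m)In+o(n)}$.

By Lemma 8 and (3), each table $\varphi_{v,z,y}$ has at most $2^{sn+o(n)}$ entries, and only one table per triple is held at a time. By Lemma 8 and condition (a), also $|\mathcal N|\le2^{sn+o(n)}$. The working space in Lemma 3 is within a polynomial factor of the size of its output. This proves the space bound.

Consider step 1 for one triple, and let $\lambda=d(z,y)/m$. Since $B_\lambda(z,y)\le B_\lambda(z,z)$, Lemmas 3 and 8 bound the time per call by $2^{B_\lambda(z,z)n+o(n)}$. The total over all calls at this depth is

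$$2^{(\lambda I+B_\lambda(z,z))n+o(n)}\le2^{tn+o(n)}.$$

In step 3, all input and output families have size at most $2^{sn+o(n)}$. The total over all leaves is therefore $2^{(I+s)n+o(n)}\le2^{tn+o(n)}$. □

The concrete bounds come from the following lemma, which we prove in Section 7.

**Lemma 11**

(i) *The pair $(0.7075,\,1.16)$ is feasible for $\alpha=1$.*

(ii) *The pair $(0.555,\,1.1314)$ is feasible for $\alpha=0.238$.*

(iii) *For every sufficiently small $\varepsilon>0$, some pair with $s<1-\varepsilon$ and $t<1+3\varepsilon^2$ is feasible for $\alpha=1$.*

**Corollary 12** *Fix a rational $\rho\in(0,1]$ and let $p=\rho n/2$. With no restriction on the parent sets, an optimal DAG can be found in time $O(2^n(5/4)^p)$ and space $O(2^n(2/3)^p)$. If the indegree is at most $0.238n$, it can be found in time $O(2^n(6/5)^p)$ and space $O(2^n\,0.54^p)$.*

**Proof:** Suppose that $\mu$ shows $(s,t)$ to be feasible. If $\rho<1$, multiply $\mu$ by $\rho$ and add a column with entries $(1-\rho)\ell_j$. This replaces $I$ by $\rho I$, and $B_\lambda$ by $\rho B_\lambda+(1-\rho)B_0$. Since $B_0\le1$, the pair $(1-\rho+\rho s,\ 1-\rho+\rho t)$ is feasible.

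Theorem 10 now gives time $2^{n+2p(t-1)+o(n)}$ and space $2^{n+2p(s-1)+o(n)}$. Insert the pairs of Lemma 11(i) and (ii). The strict inequalities

$$2^{0.32}<5/4,\qquad2^{-0.585}<2/3,\qquad2^{0.2628}<6/5,\qquad2^{-0.89}<0.54$$

absorb the factors $2^{o(n)}$. □

At $\rho=1$ the two products have bases $2^{1.8675}<3.65$ and $2^{1.6864}<3.22$. Part (iii) of the lemma describes the other end of the tradeoff.

**Corollary 13** *For every sufficiently small fixed $\varepsilon>0$, and with no restriction on the parent sets, an optimal DAG can be found in time $O(2^{(1+3\varepsilon^2)n})$ and space $O(2^{(1-\varepsilon)n})$.*

No choice of cover can improve the quadratic order, even if the values $\hat f_v$ are free.

**Proposition 14** *Let $0<\varepsilon<1$. If some families, each of size at most $2^{(1-\varepsilon)n}$, together support all linear orders on $N$, then their sizes sum to at least $2^{(1+10^{-5}\varepsilon^2)n}$.*

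**Proof:** Consider a family $\mathcal N$ of size $2^{(1-\varepsilon')n}$, where $\varepsilon'\ge\varepsilon$, that supports a fraction $\pi>0$ of the orders. Lemma 3.1 of Andoni et al. (2026) gives random variables $U$ and $T$, with $T$ uniform on $[0,1]$, such that

$$\mathsf I(U;T)=-\tfrac1n\log\pi\qquad\text{and}\qquad\mathsf H(\mathbf 1_{\{T\le\tau\}}\mid U)\le1-\varepsilon'\ \text{ for all }\tau.$$

Put $\delta=\varepsilon/600$, $a=1/2-\delta$, and $q=2\delta/(1-a)$, so that $3\delta\le q\le4\delta$. Cut $[0,1]$ at $a$ and $1-a$. Given $U$, let $(p_1,p_2,p_3)$ be the conditional probabilities that $T$ lies in the three intervals. Let $K$ be their Kullback–Leibler divergence from $(a,2\delta,a)$. For $i=1,3$, let $K_i$ be the divergence of $(p_i,1-p_i)$ from $(a,1-a)$. We measure these divergences in nats.

Write $u_i=\sqrt{1-p_i}$, $w=\sqrt{p_2/q}$, and $R=\sqrt{(u_1-w)^2+(u_3-w)^2}$. The chain rule and the Hellinger lower bound on divergence give $K-K_i\ge q(u_i-w)^2$. Hence

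$$2K\ge K_1+K_3+qR^2.$$

Since $u_1^2+u_3^2=1+qw^2$, the triangle inequality gives $|\sqrt2\,w-\sqrt{1+qw^2}|\le R$. The expression inside the absolute value vanishes at $w=\sqrt{1-a}$, and its derivative in $w$ is at least $\sqrt2-\sqrt q\ge1$. So $|w-\sqrt{1-a}|\le R$, then $|u_i-\sqrt{1-a}|\le2R$, and finally $|p_i-a|\le4R$. The $\chi^2$ upper bound on divergence gives $K_i\le(p_i-a)^2/(a(1-a))\le80R^2$. Thus $2K\ge(1+\delta/60)(K_1+K_3)$.

Average over $U$ and convert to bits. The mean of $K$ is at most $\mathsf I(U;T)$, and the mean of $K_i$ is at least $h(a)-1+\varepsilon'\ge\varepsilon'-4\delta^2$. Therefore

$$\mathsf I(U;T)\ge(1+\delta/60)(\varepsilon'-4\delta^2)\ge\varepsilon'+5\delta^2\ge\varepsilon'+10^{-5}\varepsilon^2.$$

This says that $|\mathcal N|\ge\pi\,2^{(1+10^{-5}\varepsilon^2)n}$. The fractions $\pi$ of the families sum to at least 1. □

## 6 ON PARALLELIZATION

The subtrees of Algorithm 1 can be processed independently. Given $Q$ processors, take the largest $d\le m$ with $|\mathcal C|^d\le Q$, and assign each choice of $c_1,\dots,c_d$ to its own processor. For each layout, a processor rebuilds the tables on its path from the root and then explores its subtree. The only communication is a final maximum.

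By concavity and homogeneity of $b$, we have $B_\lambda(z,z)\le h(\|z\|)$. So a single call, without its recursive calls, takes time at most $2^{\beta n+o(n)}$, where $\beta=\max\{s,\,h(\min\{\alpha,1/2\})\}$. The deeper calls are divided evenly. The time per processor is thus $(2^{tn}/Q+2^{\beta n})2^{o(n)}$. For indegree $0.238n$, this reaches $O(1.733^n)$ with $2^{0.34n}$ processors, where the pairwise scheme uses $2^{n/2}$.

## 7 EXPLICIT PROFILES

We now prove Lemma 11. Parts (i) and (ii) reduce to evaluating explicit functions at finitely many rational points. Part (iii) is analytic.

### 7.1 Reduction to Tangent Planes

If $\psi$ is concave on $[0,1]^j$ and differentiable at $x$, then its tangent plane at $x$ gives

$$\max\psi\ \le\ \psi(x)+\sum_i\max\{-x_i\,\partial_i\psi(x),\ (1-x_i)\,\partial_i\psi(x)\}. \tag{4}$$

In the tables below, values and derivatives are rounded to the digits shown. The column "Bound" is an upper bound on the right-hand side of (4). The derivatives follow from $\partial b(a,a')/\partial a=\log((a+a')/a)$ and the symmetry of $b$.

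For condition (a), we apply (4) in each segment to the function $\theta\mapsto B_1(y,y)$, where $y=(1,\dots,1,\theta,0,\dots,0)$.

For condition (b), assume (a) and let $y$ end in segment $j$. If $j=1$, then $z$ is itself a prefix vector, and $\lambda=1$ satisfies (3). For $j>1$, let $\lambda^*$ be the least $\lambda\in[0,1]$ with $B_\lambda(z,y)\le s$. It exists because $B_1(z,y)\le B_1(y,y)\le s$. If $1+\lambda^*I\le t$, then $\lambda^*$ satisfies (3), since $B_{\lambda^*}\le1$. As $t\ge1$ in our examples, this includes the case $\lambda^*=0$.

If $\lambda^*>0$, then $B_{\lambda^*}(z,y)=s$. For $\kappa\ge0$ define

$$\Psi_{\lambda,\kappa}(z,y)\doteq\lambda I+B_\lambda(z,z)+\kappa\big(B_\lambda(z,y)-s\big).$$

This is affine in $\lambda$, and at $\lambda^*$ it equals $\lambda^*I+B_{\lambda^*}(z,z)$. So $\lambda^*$ satisfies (3) as soon as, for one value of $\kappa$, we have $\Psi_{\lambda,\kappa}(z,y)\le t$ at both ends of an interval containing $\lambda^*$.

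Finally, lowering $y_j$ to $z_j$ cannot decrease $\Psi_{\lambda,\kappa}$. Hence $\Psi_{\lambda,\kappa}(z,y)$ is at most

$$\psi_{j,\lambda,\kappa}(z_1,\dots,z_j)\doteq\Psi_{\lambda,\kappa}\big((z_1,\dots,z_j,0,\dots,0),\ (1,\dots,1,z_j,0,\dots,0)\big),$$

which is concave on $[0,1]^j$.

### 7.2 No Indegree Bound

For part (i), let $s=0.7075$, $t=1.16$, and

$$\mu^{\mathsf T}=\frac1{25}\begin{pmatrix}11&2&1\\1&2&8\end{pmatrix}.$$

Then $I=0.44978\ldots$, so $I+s\le t$. The first three rows of Table 2 complete the proof of (a).

Table 2: Bounds on $B_1(y,y)$ for $y$ ending in segment $j$.

| Part | $j$ | $\theta$ | Value | Derivative | Bound |
|---|---|---|---|---|---|
| (i) | 1 | 0.713 | 0.70649 | 0.00039 | 0.7067 |
| (i) | 2 | 0.5 | 0.63231 | −0.03320 | 0.6490 |
| (i) | 3 | 0.25 | 0.60615 | −0.08155 | 0.6266 |
| (ii) | 1 | 0.875 | 0.55456 | 0.00008 | 0.5546 |
| (ii) | 2 | 0.48 | 0.55467 | 0.00022 | 0.5549 |
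| (ii) | 3 | 0.51 | 0.55468 | 0.00029 | 0.5549 |
| (ii) | 4 | 0.5 | 0.55469 | 0 | 0.5548 |

If $\lambda^*\le0.35$, then $1+\lambda^*I<1.158<t$. Otherwise $\lambda^*$ lies in $[0.35,0.5]$ or in $[0.5,1]$. For each $j\in\{2,3\}$ and each of these intervals, Table 3 gives a value of $\kappa$ with $\psi_{j,\lambda,\kappa}<t$ at both ends. This proves (b).

Table 3: Bounds on $\psi_{j,\lambda,\kappa}$ for part (i).

| $j$ | $\kappa$ | $\lambda$ | Point | Value | Gradient | Bound |
|---|---|---|---|---|---|---|
| 2 | 0.5 | 0.35 | (0.80, 0.70) | 1.1244 | (−0.0168, −0.0060) | 1.143 |
| 2 | 0.5 | 0.5 | (0.70, 0.80) | 1.1429 | (0.0222, 0.0270) | 1.156 |
| 2 | 1 | 0.5 | (0.87, 0.52) | 1.1575 | (0.0029, −0.0002) | 1.159 |
| 2 | 1 | 1 | (0.58, 0.94) | 1.1556 | (0.0057, 0.0089) | 1.159 |
| 3 | 1.25 | 0.35 | (0.79, 1, 0.03) | 1.1533 | (−0.0012, 0.1218, 0.0022) | 1.157 |
| 3 | 1.25 | 0.5 | (0.67, 1, 0.14) | 1.1534 | (0.0062, 0.1261, 0.0031) | 1.159 |
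| 3 | 2 | 0.5 | (0.78, 1, 0.09) | 1.1474 | (−0.0079, 0.1903, −0.0162) | 1.156 |
| 3 | 2 | 1 | (0.53, 1, 0.28) | 1.1439 | (0.0118, 0.1963, −0.0005) | 1.150 |

### 7.3 Indegree at Most $0.238n$

For part (ii), let $\alpha=0.238$, $s=0.555$, $t=1.1314$, and

$$\mu^{\mathsf T}=\frac1{2000}\begin{pmatrix}605&130&100&72&50&26&17\\17&26&50&72&100&130&605\end{pmatrix}.$$

This profile is a polygonal approximation of the two-color construction of Ameli et al. (2026) and Andoni et al. (2026). We have $I=0.57637\ldots$, so $I+s\le t$. Table 2 bounds $B_1(y,y)$ in segments 1–4. Segments 5–7 follow from the symmetry $\mu_{8-j,3-u}=\mu_{ju}$, because the prefix vectors $y$ and $(1-y_7,\dots,1-y_1)$ give the same value. This proves (a).

For (b), let $\|z\|\le\alpha$. Then $B_0(z,z)\le h(\alpha)<0.792$. If $y$ ends in segment $j$, then $B_0(z,y)\le b(\alpha,\ell_j+\dots+\ell_7)$. For $j=2,\dots,7$ this is at most

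$$0.762,\quad0.727,\quad0.690,\quad0.649,\quad0.601,\quad0.549,$$

respectively. For $j=7$ we get $\lambda^*=0$.

For $j=2,\dots,6$ we use the interval $[0,1]$ and the value of $\kappa$ in Table 4. The bounds just listed give $\Psi_{0,\kappa}(z,y)\le1.13<t$. At the other end, for any $\nu\ge0$,

$$\Psi_{1,\kappa}(z,y)\le\psi_{j,1,\kappa}(z_1,\dots,z_j)+\nu(\alpha-\|z\|). \tag{5}$$

The right-hand side is concave on the whole cube, and Table 4 shows that it is below $t$. This proves (b).

Table 4: Bounds on the right-hand side of (5).

| $j$ | $\kappa$ | $\nu$ | Point | Value | Gradient | Bound |
|---|---|---|---|---|---|---|
| 2 | 1 | 1.3 | (0.5, 1) | 1.071 | (0.005, 0.003) | 1.08 |
| 3 | 1.8 | 1.6 | (0.3, 1, 1) | 1.068 | (0.008, 0.096, 0.031) | 1.08 |
| 4 | 2.5 | 2.4 | (0, 1, 1, 1) | 1.104 | (−0.008, 0.076, 0.163, 0.033) | 1.11 |
| 5 | 3.5 | 3.8 | (0, 0.5, 1, 1, 0.6) | 1.070 | (−0.331, 0.000, 0.095, 0.183, 0.020) | 1.08 |
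| 6 | 3.5 | 4.3 | (0, 0, 0.7, 1, 1, 0.5) | 1.076 | (−0.472, −0.063, 0.002, 0.063, 0.128, −0.048) | 1.11 |

### 7.4 Small Savings in Space

For part (iii), take a small rational $\eta>0$ and let

$$\mu=\frac14\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix},\qquad c\doteq\frac2{\ln2},\qquad J\doteq\frac{c\eta^2}4.$$

Then $I=1-h\big(\tfrac{1+\eta}2\big)=J+\tfrac{\ln2}3J^2+O(J^3)$. For a vector $x$, put $\Delta(x)\doteq(x_1-x_2)/2$. The two numbers $2x[u]$ are $\|x\|\pm\eta\Delta(x)$.

Pinsker's inequality, $h(a)\le1-c(a-1/2)^2$, implies that $b(a,a')\le a+a'-\frac c4(a-a')^2$ when $a+a'\le1$. Let $y$ be a prefix vector and $z\le z'\le y$. With $x=(z+z')/2$ and $\delta=\big|\|x\|-1/2\big|$, we get

$$B_\lambda(z,z')\le1-\|z'-z\|-c\delta^2-4\lambda J\Delta(x)^2.$$

A prefix vector has $\Delta(y)=1/2-\big|\|y\|-1/2\big|$. Therefore

$$\Delta(x)\ge\Delta(y)-\|y-x\|\ge1/2-\delta-2\|y-x\|.$$

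Now use $4\Delta^2\ge4\Delta-1$ and $4\lambda J\delta-c\delta^2\le4\lambda^2J^2/c\le1.4\lambda^2J^2$. With $\gamma\doteq\|y-z\|$, the cases $z'=y$ and $z'=z$ give

$$B_\lambda(z,y)\le1-\lambda J-(1-4J)\gamma+1.4J^2, \tag{6}$$

$$B_\lambda(z,z)\le1-\lambda J+8\lambda J\gamma+1.4\lambda^2J^2. \tag{7}$$

Choose $\lambda=\max\{0,\,1-(1-4J)\gamma/J\}$. By (6), $B_\lambda(z,y)\le1-J+1.4J^2$. Taking $z=y$ gives the same bound for $B_1(y,y)$.

If $\lambda=0$, then $\lambda I+B_\lambda(z,z)\le1$. Otherwise $\gamma=(1-\lambda)J/(1-4J)$, and (7) gives

$$\lambda I+B_\lambda(z,z)\le1+\big(0.24\lambda+8\lambda(1-\lambda)+1.4\lambda^2\big)J^2+O(J^3).$$

The coefficient of $J^2$ is at most $8.24^2/26.4<2.58$. So for small $J$, conditions (a) and (b) hold for any $s$ between $1-J+1.4J^2$ and $1-J+2J^2$, and any $t\ge1+2.6J^2$.

Given a sufficiently small $\varepsilon$, choose $\eta$ so that $1.01\varepsilon\le J\le1.05\varepsilon$. Then we can take rational $s<1-\varepsilon$ and $t<1+3\varepsilon^2$. This completes the proof of Lemma 11. □
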